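# The Decidability Border of Parameterized Safety Verification under Release-Acquire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider safety verification under release-acquire (RA) for parameterized systems with arbitrarily many environment threads and a fixed set of distinguished threads. All threads are finite-state, and the environment does not use compare-and-swap (CAS). Godbole, Krishna, and Meyer proved the problem decidable when at most one distinguished thread has loops.

We show that it stays decidable with three looping distinguished threads, provided that only one of them executes CAS inside a loop. The unbounded environment and any number of loop-free threads with CAS may still be present. With two or three such looping threads, the problem is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. Neither restriction can be relaxed: two looping threads with CAS, or four without, make the problem undecidable even without an environment. Together with the earlier results, this settles the complexity for every number of looping threads with and without CAS.

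## 1 Introduction

Release-acquire is the fragment of C++11 in which all stores release and all loads acquire [11]. The writes to each variable are ordered by timestamps. A thread that reads a write learns everything the writer knew, and it may never read a value that it knows to be overwritten. Since a thread can lag arbitrarily far behind the others, even finite-state programs have infinitely many configurations, and their safety is undecidable [1].

Libraries must also be correct for any number of client threads. Godbole, Krishna, and Meyer [6] therefore studied parameterized systems under RA. Their largest decidable class has an unbounded CAS-free environment, any number of loop-free threads, and one unrestricted thread, the *leader*. They observed that a second looping thread makes the problem non-primitive-recursive, and they left its decidability open even without CAS. We determine how far their class can be extended.

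**Problem Statement.** A parameterized system $\mathsf{env}\parallel\mathsf{dis}_1\parallel\dots\parallel\mathsf{dis}_n$ consists of a program for each of $n$ distinguished threads and one program for the environment. It is *unsafe* if, for some number of environment threads, some execution violates an assertion. Safety verification asks whether a given system is unsafe. The data domain is finite throughout.

**The Parameters.** As in [6], $\mathsf{acyc}$ marks loop-free programs and $\mathsf{nocas}$ marks CAS-free ones. CAS in the environment leads to undecidability [6], so what remains to be varied is the number and type of the looping distinguished threads. Let
$$\mathsf{Sys}(u,m)\;=\;\mathsf{env}(\mathsf{nocas})\parallel\mathsf{dis}(\mathsf{acyc})^{*}\parallel\mathsf{dis}^{\,u}\parallel\mathsf{dis}(\mathsf{nocas})^{m}.$$
These systems have any number of loop-free threads, $u$ unrestricted threads, and $m$ CAS-free threads with loops. The results of [6] cover $u+m\le1$.

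**Contributions.** We classify all other cases.

**Theorem 1.** *Let $u+m\ge2$. Safety verification for $\mathsf{Sys}(u,m)$ is $\mathbf F_{\omega^\omega}$-complete if $u\le1$ and $u+m\le3$, and undecidable otherwise. The lower bounds use neither the environment nor loop-free threads.*

In the resulting table, each complexity class stands for a completeness result.

| | $m=0$ | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|---|
| $u=0$ | PSPACE [6] | NEXPTIME [6] | $\mathbf F_{\omega^\omega}$ | $\mathbf F_{\omega^\omega}$ | undecidable |
| $u=1$ | NEXPTIME [6] | $\mathbf F_{\omega^\omega}$ | $\mathbf F_{\omega^\omega}$ | undecidable | undecidable |
| $u\ge2$ | undecidable | undecidable | undecidable | undecidable | undecidable |

**Three Looping Threads.** Our main result is the upper bound for $\mathsf{Sys}(1,2)$. It puts no bound on the number of threads, context switches, or CAS operations of the leader. Section 4 replaces the environment by boundedly many events and a rule for copying their writes. Section 5 summarizes each suffix of an execution by a single word. If the summary of a short suffix is a subword of that of a longer one, the events between them can be removed. A quantitative form of Higman's lemma then bounds the shortest violation.

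**Lower Bounds.** Section 3 shows that $\mathsf{Sys}(1,2)$ is the largest decidable class in the table. Section 6 gives the matching hardness result.

**Related Work.**

*Verification under RA.* Abdulla, Arora, Atig, and Krishna [1] proved undecidability with four threads, two of which use CAS, and a non-primitive-recursive lower bound for two CAS-free threads. Conrado and Pavlogiannis [4] proved undecidability without CAS, using twelve threads. They also obtained decidability for non-parameterized programs when both context switches and read-modify-writes are bounded. Our lower bounds adapt the channel mechanisms of these two papers. We save threads by connecting two channels in a ring, in place of a reduction from Post's correspondence problem.

*Other consistency models.* Reachability is decidable for the strong, weak, and localized variants of RA [10, 14]. Describing a state by words of future reads is the idea behind the potentials of Lahav and Boker [10]. Under RA we must also account for future writes that are inserted below existing ones, and for CAS operations that forbid such insertions. Our schedule in which the leader never lags resembles the fusion of a reliable channel in [3].

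*Parameterized systems.* Systems with a leader and anonymous contributors go back to Hague [7], and the copycat argument to Esparza, Ganty, and Majumdar [5]. Section 4 recasts the infinite supply lemma and the dependency analysis of [6] (see also [9]) for execution graphs. We prove the form that we need.

## 2 The Release-Acquire Semantics

### 2.1 Programs

Let $\mathsf{Var}$ and $\mathsf{Dom}\ni0$ be finite sets of shared variables and values. A program is a finite automaton with error states. Its transitions are labelled by operations $\mathsf{ld}(x,d)$, $\mathsf{st}(x,d)$, and $\mathsf{cas}(x,d,d')$. The while-programs of [6] take this form when register valuations are moved into the state and silent steps are eliminated. The translation preserves $\mathsf{acyc}$ and $\mathsf{nocas}$, and its exponential cost does not affect our bounds.

### 2.2 Executions

We use the axiomatic definition of RA [11], which reaches the same thread states as the operational one [8] used in [6].

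An *execution* is a finite set of *events*, each a read or a write with a variable and a value. There is one initial write of $0$ per variable. Every other event belongs to a thread. The events of a thread, in *program order*, follow a path from the initial state of its automaton. A CAS contributes a read immediately followed by a write.

Each read $r$ has a *source* $\mathsf{src}(r)$, a write with the same variable and value. Each write $w$ has a rational *timestamp* $\mathsf{ts}(w)$, and distinct writes on one variable have distinct timestamps. For reads we put $\mathsf{ts}(r)=\mathsf{ts}(\mathsf{src}(r))$. The words *above* and *below* refer to the timestamp order on one variable.

The *edges* of an execution lead from initial writes to all non-initial events, from each event to the later events of its thread, and from $\mathsf{src}(e)$ to $e$. Their transitive closure is *happens-before*, written $\prec$, with reflexive closure $\preceq$. We require:

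- **(C1)** $\prec$ is irreflexive.
- **(C2)** If $w$ is a write, $e$ is on the same variable, and $w\prec e$, then $\mathsf{ts}(w)\le\mathsf{ts}(e)$.
- **(C3)** If $(r,w)$ is a CAS, no write on its variable has a timestamp strictly between $\mathsf{ts}(r)$ and $\mathsf{ts}(w)$.

By passing to the source, (C2) also holds with a read in place of $w$. By (C2) and (C3), no write is the source of two CAS operations.

**Blocks.** The writes on a variable split into *blocks*. These are the maximal sequences $w_0,\dots,w_k$ in which each $w_j$ with $j\ge1$ is written by a CAS that reads $w_{j-1}$. A block is an interval of the timestamp order, and $w_0\prec\dots\prec w_k$. We call $w_0$ its *root*. For a write $w$, let $\widehat w$ be the last write of its block.

## 3 Undecidability of $\mathsf{Sys}(2,0)$ and $\mathsf{Sys}(0,4)$

**Theorem 2.** *Safety verification is undecidable for two unrestricted threads and for four CAS-free threads.*

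A *queue machine* is a finite automaton with transitions labelled $a/b$ over an alphabet that contains a blank but neither $0$ nor $\#$. It starts with $\ell$ blanks in a queue. A transition removes $a$ from the front and appends $b$. It is undecidable whether the final state is reachable for some $\ell\ge1$: the machine can mark one cell as the end of a tape and simulate one step of a Turing machine per rotation.

We use two kinds of threads, both working in *iterations*.

- A *controller* guesses $\ell$ and sends a blank in each of its first $\ell$ iterations. In each further iteration it follows a transition $a/b$ by receiving $a$ and sending $b$. It may stop in the final state.
- A *relay* receives a letter and sends it back in each iteration. It may stop between iterations.

Suppose that, in both directions, the $k$-th receive obtains the letter of the $k$-th send. Then the controller follows a run of the machine. For each implementation we prove this property (soundness) and show that every accepting run yields an execution (completeness).

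### 3.1 Two Threads with CAS

Take one controller and one relay. The final state of the controller is the error state. Each direction has its own variables $x_0,x_1$, used as in [1].

- The $k$-th send of a letter $a$ is $\mathsf{st}(x_{k\bmod2},a)$. Call this write $s_k$.
- The $k$-th receive is $\mathsf{cas}(x_{k\bmod2},a,0);\ \mathsf{ld}(x_{(k+1)\bmod2},0)$. Call its write $w_k$.

**Soundness.** Suppose the first $k-1$ CAS operations read $s_1,\dots,s_{k-1}$. Then the $k$-th reads some $s_j$ with $j\ge k$. If $j>k$, then $s_{k+1}$ happens before the following load. That load reads the initial write or some $w_i$ with $i<k$. Since $w_i$ lies directly above $s_i$, the source is below $s_{k+1}$ in both cases. This contradicts (C2).

**Completeness.** Let the $k$-th CAS read $s_k$. Let the following load read $w_{k-1}$, or the initial write if $k=1$. Put $\mathsf{ts}(s_k)=2k$ and $\mathsf{ts}(w_k)=2k+1$, with initial writes at $0$. Alternating the iterations of controller and relay respects all edges, so (C1) holds. Condition (C3) is immediate.

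The receiver hears from the sender only through its CAS reads. So the only non-initial writes of this direction that precede an event of the $k$-th receive are $s_j,w_j$ with $j\le k$. Those that precede $s_k$ have $j<k$. This gives (C2).

### 3.2 Four Threads without CAS

Take controllers $A_0,A_1$ and relays $B_0,B_1$. The threads $A_i,B_i$ form *side* $i$ and exchange letters with each other. Write $\bar\imath=1-i$. Following the idea of [4], each side prevents the other from skipping letters.

Fix a direction, with senders $S_0,S_1$ and receivers $R_0,R_1$. It has its own variables $y_i$ and $x_{i,k}$, where $k$ is taken modulo $3$. Put $\mu_1=0$, $\mu_k=\#$ for $k\ge2$, and $k^-=\max(k-1,1)$.

| $k$-th send of $S_i$, with letter $a$ | $k$-th receive of $R_i$, with letter $a$ |
|---|---|
| s1: $\mathsf{st}(y_i,\ k\bmod2)$ | r1: $\mathsf{st}(x_{\bar\imath,k+1},\ \#)$ |
| s2: $\mathsf{ld}(y_{\bar\imath},\ (k-1)\bmod2)$ | r2: $\mathsf{ld}(x_{i,k},\ \mu_k)$ |
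| s3: $\mathsf{st}(x_{i,k},\ a)$ | r3: $\mathsf{ld}(x_{i,k},\ a)$ |
| | r4: $\mathsf{ld}(x_{\bar\imath,k^-},\ \mu_{k^-})$ |

An iteration interleaves its receive and its send in the order r1, s1, r2, r3, r4, s2, s3. The r-steps are omitted if there is no receive. We call r1 and s1 the *head* of the iteration. On stopping, each of $A_1,B_0,B_1$ sets a flag of its own. When $A_0$ stops, it reads the three flags and enters the error state. All four programs are finite-state.

Let $a_{i,k}$ be the write s3 of the $k$-th send of $S_i$. For $k\ge2$, the *guard* $g_{i,k}$ is the write r1 of the $(k-1)$-th receive of $R_{\bar\imath}$. The guard $g_{i,1}$ is the initial write of $x_{i,1}$.

**Soundness.** Consider an execution that reaches the error state. Because of the flags, every iteration that was begun is complete. If a thread successively reads different values from a variable, the timestamps strictly increase. This has two consequences.

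1. For $k\ge2$, step s2 of the $k$-th send reads from the $(k-1)$-th send of the other sender or a later one. Hence $a_{\bar\imath,k-2}\prec a_{i,k}$ for $k\ge3$.
2. Steps r2 and r3 of the $k$-th receive of $R_i$ read some $g_{i,k'}$ and $a_{i,j}$, where $k',j\ge k$ and $k'\equiv j\equiv k\pmod 3$.

We show $j=k$ by induction on $k$, for both sides together. Suppose $j\ge k+3$. By (1), $a_{\bar\imath,k^-}$ happens before step r4 of this receive. For $k\le2$ that step reads the initial write, which contradicts (C2).

For $k\ge3$, step r4 reads a guard that $R_i$ has already written, namely $g_{\bar\imath,k-1}$ or an earlier one. Thus $a_{\bar\imath,k-1}$ is below $g_{\bar\imath,k-1}$. On the other hand, $g_{i,k}$ exists by (2), so $R_{\bar\imath}$ performs its $(k-1)$-th receive. There it reads $g_{\bar\imath,k-1}$ or a later guard and then, by induction, $a_{\bar\imath,k-1}$. Thus $a_{\bar\imath,k-1}$ is above $g_{\bar\imath,k-1}$, a contradiction.

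**Completeness.** Let both sides follow the same accepting run. Step s2 of the $k$-th send reads from the $(k-1)$-th send of the other sender, or from the initial write if $k=1$. Steps r2, r3, r4 read $g_{i,k}$, $a_{i,k}$, $g_{\bar\imath,k^-}$, respectively. Initial writes have timestamp $0$, the $k$-th store to $y_i$ has timestamp $k$, and
$$\mathsf{ts}(a_{i,k})=2k,\qquad \mathsf{ts}(g_{i,k})=2k-1\ \text{ for }k\ge2.$$
The flags are read at the very end and can be ignored.

Fix a direction. Shift the numbering of iterations so that its $k$-th sends and receives occur in iteration $k$. There are three kinds of edges between threads:

- from $a_{i,k}$ to step r3 of $R_i$, within iteration $k$;
- from iteration $k$ of $R_i$ to iteration $k+\ell$ of $S_i$, carrying a letter in the other direction;
- from a head in iteration $k$ to iteration $k+1$ on the other side.

No edge decreases the iteration number, and within one iteration no edge leads from a receiver to a sender. So (C1) holds. It remains to check (C2) for the variables of the fixed direction.

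The write on $y_i$ with timestamp $k$ is read on the other side in iteration $k+1$. Higher writes reach that side in iteration $k+2$ at the earliest.

The writes $g_{i,k},a_{i,k}$ and their readers lie in iterations up to $k+1$. Writes on the same variable with a larger index lie in iterations from $k+2$ on. So we only need that $a_{i,k}$ precedes neither $g_{i,k}$ nor a reader of it. The guard is initial or lies in iteration $k-1$. Within iteration $k$, the write $a_{i,k}$ precedes only the steps of $R_i$ from r3 on. These include neither r2 nor a head. Hence $a_{i,k}$ reaches the other side in iteration $k+2$ at the earliest, after every step r4 that reads $g_{i,k}$. This proves Theorem 2. ∎

## 4 A Semantics with a Bounded Environment

This section applies to a CAS-free environment and any $n\ge1$ distinguished threads. Fix one of these threads, $L$.

We first normalize the question. Add a variable $\mathit{err}$. A thread in an error state may store $1$ to it and move to a new state. From any of its states, $L$ may load this value and halt. We call this load the *goal*. The original system is unsafe if and only if some execution of the new one contains the goal.

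### 4.1 Copies

The *type* of a write is its pair of variable and value. An *extended execution* may contain additional writes, called *copies*. A copy may occur in any thread, anywhere except inside a CAS, and the automaton ignores it. Each copy $c$ has a source $\mathsf{src}(c)$, which is a store of the same type by an environment thread. (Copies do not count as stores.) The edge from $\mathsf{src}(c)$ to $c$ contributes to $\prec$, but $c$ has a timestamp of its own. Conditions (C1)–(C3) are unchanged.

**Lemma 3.** *If an extended execution contains the goal, the system is unsafe.*

*Proof.* We remove the copies one at a time. Let $c$ be a $\prec$-minimal copy and $w=\mathsf{src}(c)$. The prefix of the thread of $w$ that ends in $w$ contains no copy. Add a new environment thread with a twin $e^\circ$ of each event $e$ of this prefix.

A twin read has the source of its original. A twin write $e^\circ\ne w^\circ$ is placed directly below $e$. The write $w^\circ$ takes over the timestamp and the readers of $c$, and $c$ is deleted.

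Let $\varphi$ send $w^\circ$ to $c$, every other twin to its original, and all remaining events to themselves. It maps each edge of the new graph into the old relation $\prec$, so (C1) holds.

For (C2), let a write $v$ happen before $e$ on the same variable. Then $\mathsf{ts}(v)\le\mathsf{ts}(\varphi(v))\le\mathsf{ts}(\varphi(e))$. This suffices unless $e$ is a twin placed directly below $\varphi(e)$. In that case $\varphi(v)$ and $\varphi(e)$ are distinct writes, so $\varphi(v)$ is below $e$ as well.

Each new timestamp lies directly below a store, hence not inside a block. So (C3) holds. ∎

### 4.2 Bounding the Environment

A *witness* is an extended execution that contains the goal and in which every other event happens before the goal. Any extended execution containing the goal can be restricted to a witness. The restriction does not split a CAS, since whatever happens after its read is its write or happens after its write.

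Let $K=|\mathsf{Var}||\mathsf{Dom}|$, and let $Q$ be the state set of the environment program.

**Lemma 4.** *An unsafe system has a witness with at most $2|Q|\,nK^{K+1}$ events in environment threads, in which no thread has more copies than reads.*

*Proof.* Start from an ordinary execution that contains the goal.

*Introducing copies.* For every read $r$ of an environment store $w$, insert a copy $c_r$ immediately before $r$. Put $\mathsf{src}(c_r)=w$ and $\mathsf{src}(r)=c_r$. This does not change $\prec$ on the old events and preserves (C1).

Place the copies of $w$ directly above $w$. Order them by a linear extension of $\prec$ on the former readers of $w$, with the CAS read last if there is one. Such an extension exists. Indeed, if the CAS read preceded another reader of $w$, so would the CAS write, contrary to (C2). This placement preserves (C3).

For (C2), regard $c_r$ as having had the old timestamp of $r$. Old timestamps then weakly increase along $\prec$ on each variable, and strict inequalities between them persist. Among the events that shared the timestamp of $w$, the write $w$ is lowest and the others are ordered compatibly with $\prec$.

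Now no read has an environment store as its source, and each copy is read only by the next event of its thread.

*Choosing sources.* For each thread and type, take the first copy of that type in the thread, if any. Among the environment stores of that type that happen before it, choose a $\prec$-minimal one. Make it the source of all copies of that type in the thread. This can only shrink $\prec$, so (C1)–(C3) persist. Afterwards:

- (a) the copies of one thread have at most $K$ different sources;
- (b) no source of a copy happens after an environment store of its own type.

*Deleting events.* Define the *needed* stores inductively. They are the sources of copies in distinguished threads, and the sources of copies that precede a needed store in program order. Along a chain of such dependencies the types are pairwise distinct, by (b). With (a), there are at most $n(K+\dots+K^K)\le nK^{K+1}$ needed stores.

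Truncate each environment thread after its last needed store, and drop the threads that have none. From each stretch between needed stores, and from the stretch before the first, remove all cycles of the automaton together with the copies of the removed reads. No remaining event loses its source, and $\prec$ only shrinks. At most $|Q|$ operations, hence $2|Q|$ events, remain per needed store. Finally, restrict to the goal and its predecessors. ∎

## 5 Safety Verification with Three Looping Threads

**Theorem 5.** *Consider systems with a CAS-free environment, any number of loop-free threads, one unrestricted thread $L$, and two threads $T_1,T_2$ in which no CAS lies on a cycle. Their safety verification problem is in $\mathbf F_{\omega^\omega}$.*

This covers $\mathsf{Sys}(u,m)$ for all $u\le1$ and $u+m\le3$, after adding idle threads if necessary.

Call $L,T_1,T_2$ the *long* threads and all others *short*. An event is *rare* if it is initial, belongs to a short thread, or is part of a CAS of $T_1$ or $T_2$. By Lemma 4, an unsafe system has a witness with at most $N$ rare events, for a number $N$ that is elementary in the size of the system.

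Among these witnesses, fix one with the fewest events, and fix the automaton path of each thread. Let $E$ be its set of events. Our aim is to bound $|E|$. We identify a thread with its set of events, copies included.

### 5.1 Summaries

**Pinned events.** Let $Z$ consist of the rare events, their sources, and the writes $\widehat w$ for rare writes $w$. We call these events *pinned*. We have $|Z|\le3N$, and every unpinned event belongs to a long thread.

**Two orders.** We use two linear extensions of $\prec$. In the first, $L$ runs as early as possible. List the initial writes. Then list the events of $L$ in program order, each preceded by those of its $\prec$-predecessors that are still missing. Arrange these compatibly with $\prec$ and keep the two events of each CAS adjacent. The list exhausts $E$ and ends with the goal.

A *cut* is a proper prefix $P$ of this list that contains the initial writes and does not split a CAS. Cuts are closed under $\prec$-predecessors, and
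$$p\prec l\qquad\text{for all }p\in P\text{ and }l\in L\setminus P. \tag{1}$$

In the second order, $L$ runs as late as possible. Sort the events $e$ by the number of $l\in L$ with $l\preceq e$, and break ties by the list above. The resulting order $\lhd$ extends $\prec$, and
$$l\lhd e\ \text{ implies }\ l\prec e\qquad\text{for all }l\in L. \tag{2}$$

**The word of a cut.** Let $P$ be a cut. A read outside $P$ is *pending* if its source is in $P$. All other events outside $P$ are *fresh*. Thus a fresh event has the timestamp of a write outside $P$.

The *marker* of a pending read is the root of the block of its source. It lies in $P$. Let $D(P)$ consist of $E\setminus P$ and the markers.

The *landmarks* of $P$ are the pinned events and the writes $\mathsf{last}_{i,x}(P)$ for $i\in\{1,2\}$ and $x\in\mathsf{Var}$. Here $\mathsf{last}_{i,x}(P)$ is the last write of $T_i$ on $x$ in $P$, or the initial write if there is none. Landmarks are named by the elements of $Z$ and the pairs $(i,x)$, so their names do not depend on $P$.

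The *letter* of $e\in D(P)$ records:

- **(L1)** whether $e$ is pending, fresh, or a marker; its variable and value; whether it is a read or a write; whether it is part of a CAS; its thread, if long; and $e$ itself, if pinned;
- **(L2)** the set of pinned events that happen before $e$;
- **(L3)** for $i=1,2$, whether all events of $T_i\cap P$ happen before $e$;
- **(L4)** for each name of a landmark on the variable of $e$, whether the landmark's timestamp is smaller than, equal to, or greater than $\mathsf{ts}(e)$.

The *summary* $\sigma(P)$ starts with a special letter recording $Z\cap P$ and the states of the long threads at the cut. It continues with the letters of $D(P)$ in the order $\lhd$. So
$$|\sigma(P)|\le2|E\setminus P|+1,$$
and all summaries are words over one alphabet $\Gamma$ of elementary size.

### 5.2 Shortening a Witness

Subwords are not required to be contiguous.

**Lemma 6 (Cutting).** *There are no cuts $P\subsetneq P'$ such that $\sigma(P')$ is a subword of $\sigma(P)$.*

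The proof takes the rest of this subsection. Suppose such cuts exist, and put $F=E\setminus P'$. We construct an extended execution on $P\cup F$.

The subword relation gives a map $h:D(P')\to D(P)$ that preserves $\lhd$ and letters. It maps $F$ into $E\setminus P$, fixes pinned events, and preserves threads. The first letters of the summaries agree, so $P'\setminus P$ contains no pinned event and each long thread has the same state at both cuts. For events of $F$, "pending" and "fresh" refer to $P'$. For their images they refer to $P$.

Delete $P'\setminus P$. Every thread still follows a path of its automaton. Give each pending read $r\in F$ the new source
$$\mathsf{src}'(r)=\mathsf{src}(h(r))\in P,$$
which has the right variable and value. All other sources are kept. In particular, sources of copies are pinned and have not been deleted.

Let $\prec'$ be the new happens-before relation. No edge leads from $F$ to $P$, and $\prec'$ agrees with $\prec$ within $P$ and within $F$. So (C1) holds. Below, $\prec$, $\mathsf{ts}$, and blocks refer to the original witness.

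We first show that an event of $F$ knows no more about $P$ than its image did.

**Lemma 7.** *If $p\in P$, $e\in F$, and $p\prec' e$, then $p\prec h(e)$.*

*Proof.* First let $a\to f$ be a single edge of the new graph with $a\in P$ and $f\in F$. We claim $a\prec h(f)$. This is clear if $a$ is initial. For a program-order edge, $h(f)$ lies in the thread of $a$ and outside $P$. If $a$ is the new source of a read $f$, then $a=\mathsf{src}(h(f))$. If $a$ is the source of a copy $f$, then $a$ is pinned and (L2) applies.

A path from $p$ to $e$ has the form $p\preceq a\to f\preceq e$ with such an edge. Hence
$$p\prec h(f)\qquad\text{and}\qquad h(f)\unlhd h(e).$$

Assume that $e$ lies in a long thread.

- If $e\in L$, apply (1) to $h(e)$.
- If $p\in L$, then $p\lhd h(e)$, and (2) applies.
- If $p$ is pinned, (L2) for $f$ gives $p\prec f\preceq e$. Then (L2) for $e$ gives the claim.
- If $p$ and $e$ lie in the same thread, then $p$ precedes $h(e)$ in program order.

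Up to symmetry, the case $p\in T_1$, $e\in T_2$ remains. We distinguish the thread of $f$.

- If $f\in T_2$, then $h(f)\preceq h(e)$ by program order.
- If $f\in T_1\cup L$, all of $T_1\cap P'$ happens before $f$, by program order or (1), and so before $e$. By (L3), all of $T_1\cap P$ happens before $h(e)$.
- If $f$ lies in a short thread, it is pinned. Then $p\prec h(f)=f\prec h(e)$ by (L2).

Now assume that $e$ lies in a short thread, so that $h(e)=e$. If the path from $f$ to $e$ avoids the long threads, then $p\prec h(f)=f\preceq e$. Otherwise let $g$ be its last event in a long thread. It is the source of a rare event, hence pinned. The case already proved gives $p\prec h(g)=g\prec e$. ∎

A write of $F$ may have to be placed below the source of a pending read. The next lemma shows that there is still room for it between two blocks of $P$.

**Lemma 8.** *Let $e\in F$ be fresh and $r\in F$ pending, both on $x$, with $\mathsf{ts}(e)<\mathsf{ts}(r)$. Let $p\in P$ be a write on $x$ with $p\prec h(e)$. Then the block of $p$ is strictly below the block of $\mathsf{src}'(r)$.*

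*Proof.* Suppose first that $\mathsf{ts}(h(e))\le\mathsf{ts}(h(r))$. Since $h(e)$ is fresh, it has the timestamp of a write $v\notin P$. Thus
$$\mathsf{ts}(p)<\mathsf{ts}(v)<\mathsf{ts}(\mathsf{src}'(r)).$$
If $p$ and $\mathsf{src}'(r)$ shared a block, then $v$ would belong to it and happen before $\mathsf{src}'(r)\in P$. This is impossible, so the claim holds.

This argument covers two situations. If $e$ and $r$ lie in one thread, then $e$ precedes $r$ by (C2), so $h(e)$ precedes $h(r)$ in that thread. If some landmark of $P'$ on $x$ has its timestamp in $[\mathsf{ts}(e),\mathsf{ts}(r)]$, then (L4) gives the required inequality.

Assume that neither situation occurs. Then $e$ and $r$ are unpinned and lie in two different long threads. There are only three long threads, so for each $i\in\{1,2\}$, one of $e,r$ lies in $T_i\cup L$. That event happens after $\mathsf{last}_{i,x}(P')$, whose timestamp is therefore at most $\mathsf{ts}(r)$. By our assumption, it is smaller than $\mathsf{ts}(e)$.

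Let $b$ be the marker of $r$. The writes of its block up to $\mathsf{src}(r)$ lie in $P'$, whereas $e$ has the timestamp of a write in $F$. Consequently
$$\mathsf{ts}(\mathsf{last}_{i,x}(P'))<\mathsf{ts}(e)<\mathsf{ts}(b)\le\mathsf{ts}(r)\qquad(i=1,2). \tag{3}$$
So $b$ is unpinned and belongs to neither $T_1$ nor $T_2$. Hence $b\in L$. We have $b\prec r$, and $b\not\prec e$ by (C2). By (2) this gives $e\lhd b\lhd r$, and therefore
$$h(e)\lhd h(b)\lhd h(r).$$

The event $h(b)$ is a write of $L$ on $x$ and the root of a block. By (2) it happens before $h(r)$, so $\mathsf{ts}(h(b))\le\mathsf{ts}(\mathsf{src}'(r))$. It now suffices to show that $p$ is strictly below $h(b)$.

- If $p\in L$, then $p\lhd h(e)\lhd h(b)$, so $p$ precedes $h(b)$ in program order.
- If $p$ is pinned, then $p\prec e$ by (L2), so $\mathsf{ts}(p)<\mathsf{ts}(b)$ by (3). Apply (L4) to $b$.
- If $p\in T_i$, then (3) and (L4) for $b$ give $\mathsf{ts}(p)\le\mathsf{ts}(\mathsf{last}_{i,x}(P))<\mathsf{ts}(h(b))$. ∎

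*Proof of Lemma 6.* It remains to choose new timestamps and to verify (C2) and (C3). Fix a variable $x$. All events below are on $x$.

**New timestamps.** A *$P$-block* is a nonempty intersection of a block with $P$. For a fresh $e\in F$, let $\beta(e)$ be the highest $P$-block that contains a write happening before $h(e)$. It exists because of the initial write. For a write $w\in F$, put
$$\lambda(w)=\max\{\beta(e)\ :\ e\in F\text{ fresh},\ \mathsf{ts}(e)\le\mathsf{ts}(\widehat w)\}.$$

Keep the order of the writes in $P$. Insert each write $w\in F$ into the gap directly above the $P$-block $\lambda(w)$, and keep the old order within each gap. The function $\lambda$ is monotone and constant on blocks. In particular, the order of the writes in $F$ is preserved.

We record one property of the new order.

> (∗) If $w\in F$ is a write, $r\in F$ is pending, and $\mathsf{ts}(w)<\mathsf{ts}(r)$, then $w$ is placed below $\mathsf{src}'(r)$.

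Indeed, the writes from $w$ to $\widehat w$ all lie in $F$, so $\mathsf{ts}(\widehat w)<\mathsf{ts}(r)$. Lemma 8 thus applies to every $e$ in the definition of $\lambda(w)$. It shows that $\lambda(w)$ is strictly below the $P$-block of $\mathsf{src}'(r)$.

**Condition (C2).** Let $w$ be a write with $w\prec' e$. Nothing has changed if both lie in $P$, or if $w\in F$ and $e$ is fresh. Three cases remain.

- If $w\in F$ and $e$ is pending, then $\mathsf{ts}(w)<\mathsf{ts}(e)$, and (∗) applies.
- If $w\in P$ and $e$ is pending, then $w\prec h(e)$ by Lemma 7. So $w$ is not above $\mathsf{src}(h(e))=\mathsf{src}'(e)$.
- If $w\in P$ and $e$ is fresh, let $v\in F$ be the write with the timestamp of $e$. By Lemma 7, the $P$-block of $w$ is at most $\beta(e)\le\lambda(v)$. So $w$ is placed below $v$.

**Condition (C3).** Let $(r,w)$ be a CAS. If it lies in $P$, it stays atomic, because nothing is inserted inside a $P$-block. If it lies in $F$ and $r$ is fresh, then $\lambda(\mathsf{src}(r))=\lambda(w)$, and the two writes stay adjacent.

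Let $r$ be pending, and put $s=\mathsf{src}'(r)$. The read $h(r)$ belongs to a CAS outside $P$, so $s$ is the last write of its $P$-block. By (C2) for the new order, $w$ is placed above $s$. Every write of $F$ that was below $w$ had a timestamp smaller than $\mathsf{ts}(r)$, and by (∗) it is placed below $s$. So $s$ and $w$ are adjacent, provided that $\lambda(w)$ is not above the $P$-block of $s$. We check this in two cases.

- If $r\in L$, then $h(r)\in L\setminus P$. By (1), $s$ is the highest write of $P$.
- Otherwise the CAS is rare. Then $h(r)=r$, $s=\mathsf{src}(r)$, and $\widehat w$ is pinned. Let $e$ be fresh with $\mathsf{ts}(e)\le\mathsf{ts}(\widehat w)$. By (L4), $\mathsf{ts}(h(e))\le\mathsf{ts}(\widehat w)$. So a write $p\in P$ with $p\prec h(e)$ is not above $\widehat w$. All writes from $w$ to $\widehat w$ lie in $F$, so $p$ is not above $s$.

We have obtained an extended execution on $P\cup F$ that contains the goal. Restricting it to the goal and its predecessors gives a witness with at most $N$ rare events and fewer than $|E|$ events. This contradicts the choice of $E$. ∎

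### 5.3 Short Witnesses: Proof of Theorem 5

We use the length function theorem of Schmitz and Schnoebelen, in the following form [13, Eq. (37) and Lemma 5.1 of the arXiv version]. Here $F_{\gamma,\alpha}$ denotes the fast-growing hierarchy with base function $\gamma$.

> There is a fixed polynomial $\gamma$ with the following property. Let $\sigma_0,\dots,\sigma_{J-1}$ be words over an alphabet $\Gamma$ with $|\Gamma|\ge2$. If $|\sigma_j|<4j+4$ for all $j$ and no word is a subword of a later one, then $J\le F_{\gamma,\omega^\omega}(4|\Gamma|)$.

Enumerate all cuts in decreasing order as $P_0\supsetneq\dots\supsetneq P_{J-1}$. Only the goal lies outside $P_0$, and consecutive cuts differ by at most two events. Hence $|\sigma(P_j)|\le4j+3$. By Lemma 6, no summary in this sequence is a subword of a later one. Therefore
$$|E|\ \le\ |\mathsf{Var}|+2\,F_{\gamma,\omega^\omega}(4|\Gamma|),$$
where $|\Gamma|$ has an elementary bound in the size of the system.

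The algorithm guesses an extended execution of at most this size, with timestamps given by their ranks. It checks the automaton paths, the sources, conditions (C1)–(C3), and the presence of the goal. It is complete by the bound just proved and sound by Lemma 3. The class $\mathbf F_{\omega^\omega}$ is unaffected by a polynomial base function, by nondeterminism, and by elementary overhead [12, Corollary 4.3 and Lemma 4.6]. This proves Theorem 5. ∎

## 6 Limits of Witness Shortening: $\mathbf F_{\omega^\omega}$-hardness of $\mathsf{Sys}(0,2)$

Control-state reachability in lossy channel systems is $\mathbf F_{\omega^\omega}$-hard [2, 12]. One channel suffices, since several channels can be stored in one, with separators, and accessed by rotation. Abdulla et al. [1] simulate lossy channels under RA. We include a short version of that reduction.

**Proposition 9.** *Safety verification for two CAS-free threads is $\mathbf F_{\omega^\omega}$-hard.*

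*Proof.* Assume that $0$ and $\#$ are not channel letters. Thread $A$ runs the finite control, with the target as its error state. It sends $a$ by $\mathsf{st}(x,a);\mathsf{st}(x,\#)$ and receives $a$ by $\mathsf{ld}(y,a);\mathsf{ld}(y,\#)$. Thread $B$ repeatedly chooses a letter $a$ and executes
$$\mathsf{ld}(x,a);\ \mathsf{ld}(x,\#);\ \mathsf{st}(y,a);\ \mathsf{st}(y,\#).$$

Each variable is stored to by one thread, and successive reads of it return different values. So they read strictly later writes. The receives of $A$ are therefore matched, injectively and in order, with earlier sends of the same letters. This is a run of the lossy channel system.

Conversely, given such a run, let $B$ forward exactly the letters that are eventually received, each right after it is sent. Let timestamps follow program order. This schedule respects all edges, which gives (C1). A store that happens before a read on its variable is no later in program order than the source of that read or of an earlier read by the same thread. Since sources are read in increasing order, (C2) holds. ∎

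**Proof of Theorem 1.** An unrestricted thread may run a CAS-free program, and any thread may be idle. So Theorem 2 gives undecidability whenever $u\ge2$ or $u+m\ge4$. In the remaining cases, Theorem 5 gives membership in $\mathbf F_{\omega^\omega}$ and Proposition 9 gives hardness. ∎

## 7 Conclusion

The decidable class of Godbole, Krishna, and Meyer can be extended by two CAS-free looping threads. A third such thread, or a second unrestricted one, makes safety undecidable. Both limits are visible in the cutting argument. Lemmas 7 and 8 use that there are only two long threads besides the leader. The proof of (C3) uses that all but boundedly many CAS operations belong to the thread that never lags.

Our hardness result lets the data domain grow with the input. It would be interesting to know the exact complexity when the domain and the number of variables are fixed, and whether the border moves for very few variables.

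## References

1. P. A. Abdulla, J. Arora, M. F. Atig, S. N. Krishna. Verification of programs under the release-acquire semantics. PLDI 2019.
2. P. Chambart, Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.
3. P. Chambart, Ph. Schnoebelen. Mixing lossy and perfect FIFO channels. CONCUR 2008.
4. G. K. Conrado, A. Pavlogiannis. On the decidability of verification under release/acquire. Proc. ACM Program. Lang. 11 (POPL), 2027. arXiv:2604.13683.
5. J. Esparza, P. Ganty, R. Majumdar. Parameterized verification of asynchronous shared-memory systems. J. ACM 63(1), 2016.
6. A. Godbole, S. N. Krishna, R. Meyer. Safety verification of parameterized systems under release-acquire. arXiv:2101.12123, 2021.
7. M. Hague. Parameterised pushdown systems with non-atomic writes. FSTTCS 2011.
8. J. Kang, C.-K. Hur, O. Lahav, V. Vafeiadis, D. Dreyer. A promising semantics for relaxed-memory concurrency. POPL 2017.
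9. S. N. Krishna, A. Godbole, R. Meyer, S. Chakraborty. Parameterized verification under release acquire is PSPACE-complete. PODC 2022.
10. O. Lahav, U. Boker. What's decidable about causally consistent shared memory? ACM TOPLAS 44(2), 2022.
11. O. Lahav, N. Giannarakis, V. Vafeiadis. Taming release-acquire consistency. POPL 2016.
12. S. Schmitz. Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8(1), 2016. arXiv:1312.5686.
13. S. Schmitz, Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's lemma. ICALP 2011. arXiv:1103.4399.
14. A. K. Singh, O. Lahav. Decidable verification under localized release-acquire concurrency. TACAS 2024.
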